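# Matching Measures over the Reals: On the Complexity of Optimal Exploitability Bounds in Multi-Agent Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in multi-agent imitation learning bound the Nash gap of a learned policy in terms of its imitation error. Bergerault, Cevher and Mehr (2026) ask for bounds that are *consistent* and *tractable*. We ask whether every game that has a consistent bound also has a tractable one. For behavioral cloning and state-action matching the answer is yes: solving one MDP per player gives a bound that is consistent whenever any bound is. For state-only matching the answer is no, unless $\mathrm P=\exists\mathbb R$. Recognizing consistency is $\forall\mathbb R$-complete, even in two-action zero-sum games with state-only rewards, full coverage and a dominant strategy expert. The best consistent bound can have any rational Hölder exponent in $(0,1]$, and the worst exponent for two players and $S$ states is $2^{-\Theta(S)}$. Finally, we show that the tight Nash gap lower bound, previously known to be PPAD-hard, is $\exists\mathbb R$-complete already in bimatrix games.

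## 1 Introduction

A policy that closely imitates a Nash equilibrium can be far from an equilibrium itself (Tang et al., 2024). To know how accurately an expert must be imitated, one needs a bound on the Nash gap as a function of the imitation error. Bergerault et al. (2026) single out two properties of such a bound:

- it is *consistent* if it vanishes with the error;
- it is *tractable* if it can be computed in polynomial time.

They exhibit games with no consistent bound, and they obtain both properties under strategic dominance or best-response continuity. Their analysis refers to the class of games with consistent bounds, but does not determine it.

In this work, we ask whether this class can be recognized, and whether its members always have a bound that is both consistent and tractable. The answer depends on what the learner matches. We make the following contributions:

- In Section 4, we give a tractable bound for behavioral cloning and state-action matching that needs no assumption on the game. It is exact at zero error, and linear whenever a consistent bound exists.
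- In Section 5, we show that state-only matching encodes arbitrary systems of polynomial equations. Consistency becomes $\forall\mathbb R$-complete. Even when it holds, a constant Nash gap can survive a doubly exponentially small error.
- In Section 6, we prove that both optimal bounds for state-action matching, upper and lower, are $\exists\mathbb R$-complete. In particular, it is $\exists\mathbb R$-complete to decide whether a *bimatrix* game has two equilibria whose outcome distributions lie at a given total variation distance.

## 2 Previous work

**Exploitability of imitation.** Existing upper bounds assume uniform coverage (Tang et al., 2024), concentrability of deviations (Freihaut et al., 2025a,b; Viano et al., 2026), or best-response continuity (Bergerault et al., 2026). The last paper is the closest to ours. Its Lemma 1 gives a game in which state-only matching fails, and its Theorem 3 states that the tight lower bound is PPAD-hard. We know of no earlier work on recognizing consistency, or on the possible rates for state-only matching in games.

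**Complexity of equilibria.** The standard decision problems on Nash equilibria are NP-complete for two players (Gilboa & Zemel, 1989; Conitzer & Sandholm, 2008). They become $\exists\mathbb R$-complete for three players (Schaefer & Štefankovič, 2017; Garg et al., 2018). Deligkas et al. (2018) study approximate equilibria that are far apart. Completeness for $\exists\mathbb R$ is also known for stationary equilibria of stochastic games (Hansen & Sølvsten, 2020) and for parametric MDPs (Junges et al., 2021).

**Borrowed tools.** Section 4 uses the state-by-state relaxation from robust MDPs (Givan et al., 2000; Iyengar, 2005). Repeated squaring is the classical source of large Łojasiewicz exponents (see Kollár, 1999). Squaring by inversion comes from Abrahamsen et al. (2022). Test actions and a fallback action go back to the NP-hardness proofs cited above.

## 3 Preliminaries

### 3.1 Markov Games and imitation errors

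Let $G=(\mathcal S,\mathcal A,P,\{r_i\}_{i=1}^n,\nu_0,\gamma)$ be a finite Markov Game with rewards in $[-1,1]$. Write $S=|\mathcal S|$ and $H=1/(1-\gamma)$. The set $\Pi$ consists of the stationary product policies. The state occupancy $\mu_\pi$ is the unique solution of

$$\mu(s')=(1-\gamma)\nu_0(s')+\gamma\sum_{s,a}\mu(s)\pi(a|s)P(s'|s,a).\tag{1}$$

Set $\rho_\pi(s,a)=\mu_\pi(s)\pi(a|s)$ and $V_i^\pi=H\langle\rho_\pi,r_i\rangle$. The Nash gap is

$$\operatorname{NashGap}(\pi)=\max_{i,\pi_i'}\big(V_i^{\pi_i',\pi_{-i}}-V_i^\pi\big).$$

An *instance* is a game together with a Nash equilibrium $\pi^E$, the expert. We write $\mu^E=\mu_{\pi^E}$. In computational statements, all data are explicit rational tables. The three imitation errors are

$$\epsilon_{\rm BC}=\max_i\mathbb E_{s\sim\mu^E}\|\pi_i(\cdot|s)-\pi_i^E(\cdot|s)\|_1,\qquad \epsilon_\rho=\|\rho_\pi-\rho_{\pi^E}\|_1,\qquad \epsilon_\mu=\|\mu_\pi-\mu^E\|_1.$$

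We use two standard consequences of the performance difference lemma. For $\pi,\tilde\pi\in\Pi$,

$$|V_i^\pi-V_i^{\tilde\pi}|\le H^2\sum_j\mathbb E_{s\sim\mu_{\tilde\pi}}\|\pi_j(\cdot|s)-\tilde\pi_j(\cdot|s)\|_1,\tag{2}$$

$$|\operatorname{NashGap}(\pi)-\operatorname{NashGap}(\tilde\pi)|\le 2nH^2\max_{j,s}\|\pi_j(\cdot|s)-\tilde\pi_j(\cdot|s)\|_1.\tag{3}$$

### 3.2 Optimal bounds

**Definition 1 (Tight Nash gap upper bound).** For $\bullet\in\{{\rm BC},\rho,\mu\}$, let

$$M_\bullet(\epsilon)=\max\{\operatorname{NashGap}(\pi):\pi\in\Pi,\ \epsilon_\bullet(\pi)\le\epsilon\}.$$

The instance is *$\bullet$-consistent* if $M_\bullet(0)=0$.

A function is a valid bound exactly when it dominates $M_\bullet$. By compactness, $M_\bullet(\epsilon)\to M_\bullet(0)$ as $\epsilon\to0$. An instance is therefore consistent exactly when it has a consistent bound.

**Definition 2 (Tight Nash gap lower bound; Bergerault et al., 2026).** The number $m_\rho(G,\epsilon)$ is the minimum of $\operatorname{NashGap}(\pi)$ over all equilibria $\pi^E$ and all $\pi\in\Pi$ with $\|\rho_\pi-\rho_{\pi^E}\|_1=\epsilon$.

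### 3.3 Complexity over the reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. Their complements form $\forall\mathbb R$. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (Canny, 1988).

A *separable map* $F$ has components

$$F_k(z)=\sum_{c=1}^d\big(g_{kc}z_c+h_{kc}z_c^2\big),\qquad z\in[0,1]^d,$$

with rational coefficients in $[-1,1]$. Our $\exists\mathbb R$-hardness proofs start from the next lemma, proved in Appendix A.1.

**Lemma 1.**

(a) It is $\exists\mathbb R$-hard to decide whether a separable system $F(z)=\kappa$ has a solution.

(b) It is $\exists\mathbb R$-hard to distinguish two cases for a separable system $F(z)=0$. In the YES case, its solutions include a segment along which $z_1$ runs from $0$ to $1$. In the NO case, $z=0$ is the only solution.

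(c) The problems "$M_\mu(0)>0$", "$M_\rho(\epsilon)\ge\tau$" and "$m_\rho(G,\epsilon)\le\tau$" belong to $\exists\mathbb R$.

## 4 Consistency implies tractability when actions are matched

We begin with the following question:

> *Is there one tractable bound that is consistent whenever any bound is?*

Let $D=\max_j|\{(s,a_j):\mu^E(s)\pi^E_j(a_j|s)>0\}|$. For a deterministic expert, $D$ is the number of visited states.

**Theorem 1.** There is a bound $B(\epsilon)$, computable in polynomial time by solving $n$ MDPs, such that

$$M_{\rm BC}(\epsilon)\le B(\epsilon)\le M_{\rm BC}(D\epsilon)+2nDH^2\epsilon .$$

*Proof outline.* The BC error is a budget shared among all states. We instead grant the whole budget to each state-action pair, which increases the error by a factor of at most $D$. The worst learner and the best deviation can then be chosen together in a single MDP. The full proof is in Appendix B.1. ∎

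**Corollary 1.** BC-consistency and $\rho$-consistency are equivalent and can be decided in polynomial time. When they hold, $B(\epsilon_{\rm BC})$ and $B(2\epsilon_\rho)$ are valid bounds that vanish at least linearly.

*Proof.* The triangle inequality gives $\epsilon_{\rm BC}\le\epsilon_\rho+\epsilon_\mu\le2\epsilon_\rho$. Applying (2) to the reward $\operatorname{sgn}(\rho_\pi-\rho_{\pi^E})$ gives $\epsilon_\rho\le nH\epsilon_{\rm BC}$. Hence $M_\rho(0)=M_{\rm BC}(0)=B(0)$, and $B(2\epsilon_\rho)$ is valid.

Let $\beta$ be the least positive value of $\mu^E$. Given $\pi$, let $\tilde\pi$ follow the expert on visited states and $\pi$ elsewhere. Then $\epsilon_{\rm BC}(\tilde\pi)=0$, so (3) gives $M_{\rm BC}(\epsilon)\le M_{\rm BC}(0)+2nH^2\epsilon/\beta$. Substitute this into Theorem 1. ∎

This covers instances that best-response continuity cannot certify. In matching pennies, pure best responses force the modulus of Bergerault et al. (2026) to satisfy $\delta(\epsilon)\ge1$ for all $\epsilon>0$, whereas $B(\epsilon)=O(\epsilon)$.

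## 5 Impossibility results for state-only matching

We now turn to learners that match only $\mu^E$, as in Wu et al. (2025). With one agent, $M_\mu(\epsilon)$ is the value of a linear program, and state-only rewards give $M_\mu(\epsilon)\le H\epsilon$. A second agent changes this even under the following strong assumptions.

**Definition 3 (Benign instance).** An instance is *benign* if:

- the game is zero-sum, with two players and two actions each;
- rewards depend only on the state;
- the expert is a deterministic, weakly dominant strategy equilibrium;
- $0<\frac12\mu^E\le\mu_\pi\le\frac32\mu^E$ for every $\pi\in\Pi$.

Benign instances satisfy $M_{\rm BC}(\epsilon)\le4H^2\epsilon$ by Lemma 3 of Bergerault et al. (2026). In this section we fix a rational $\gamma\in(0,1)$ and set

$$\Gamma=\frac{\gamma}{8(1-\gamma^2)}.$$

For $\gamma\ge1/2$ we have $\Gamma=\Theta(H)$, the largest possible order of a Nash gap.

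### 5.1 Polynomial systems as games

Take a separable map $F$ with $d\ge2$, adding an unused variable if necessary. For $x,y\in[0,1]^d$, list the functions

$$y_c-x_c\quad(c\le d),\qquad\qquad \sum_c\big(g_{kc}x_c+h_{kc}x_cy_c\big)\quad(\text{one for each }F_k)$$

as $f_1,\dots,f_K$, with $f_1=y_1-x_1$. Let $R(x,y)=\sum_k|f_k(x,y)|$. Since $|h_{kc}|\le1$,

$$|y_c-x_c|\le R(x,y),\qquad |F_k(x)|\le R(x,y),\qquad R(z,z)=\|F(z)\|_1.\tag{4}$$

**Lemma 2.** One can construct in polynomial time a benign instance $G_F$ with $S=d+2K$ states and the following property. Let $x_c$ and $y_c$ be the probabilities with which the two players choose action $1$ in state $c\le d$. Then

$$\operatorname{NashGap}(\pi)=\Gamma\max(x_1,y_1),\qquad\quad \frac{\gamma}{4S^2}\,R(x,y)\le\epsilon_\mu(\pi)\le R(x,y).$$

*Proof.* There are $d$ control states $c$ and $2K$ signal states $k^\pm$. The actions are $0$ and $1$, and the expert always plays $(0,0)$.

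Let $w$ and $\omega$ be the distributions on $[d]$ and $[K]$ that give mass $1/2$ to index $1$ and spread the rest uniformly. Write $f_k=\sum_cf_{kc}(x_c,y_c)$, where each $f_{kc}$ is affine in each argument and vanishes at $(0,0)$. Set $\lambda_1=1/4$ and $\lambda_k=1/(8d)$ for $k\ge2$. Then $|\lambda_kf_{kc}|\le w_c/2$.

Play starts in a control state drawn from $w$. From there,

$$P(k^\pm\mid c,a,b)=\frac{\omega_k}{2}\Big(1\pm\frac{\lambda_kf_{kc}(a,b)}{w_c}\Big).$$

Every signal state leads to a fresh draw from $w$. Player 1 receives $+1$ at $1^+$, $-1$ at $1^-$, and $0$ elsewhere.

The two kinds of states alternate, and the players randomize independently. Therefore

$$\mu_\pi(c)=\frac{w_c}{1+\gamma},\qquad \mu_\pi(k^\pm)=\frac{\gamma}{1+\gamma}\cdot\frac{\omega_k}{2}\big(1\pm\lambda_kf_k(x,y)\big).\tag{5}$$

The coverage condition follows from $|\lambda_kf_k|\le1/2$. Also $V_1^\pi=\Gamma(y_1-x_1)$, which gives dominance and the formula for the Nash gap. Finally,

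$$\epsilon_\mu=\frac{\gamma}{1+\gamma}\sum_k\omega_k\lambda_k|f_k|,\qquad\text{and}\qquad 1\ge\omega_k\lambda_k\ge\frac1{16dK}\ge\frac1{2S^2}.\qquad∎$$

The mistakes of the two players can thus cancel in the state distribution, although each of them remains exploitable.

### 5.2 Hardness of recognizing consistency

**Theorem 2.** Deciding $\mu$-consistency is $\forall\mathbb R$-complete. On benign instances:

(a) it is $\exists\mathbb R$-hard to distinguish $M_\mu(0)=\Gamma$ from $M_\mu(0)=0$;

(b) it is NP-hard to distinguish $M_\mu(0)=\Gamma$ from the case where $M_\mu(\epsilon)\le5HS^2\epsilon$ for all $\epsilon$.

*Proof.* By (4) and Lemma 2, $G_F$ satisfies $M_\mu(0)=\Gamma\max\{z_1:F(z)=0\}$. Lemma 1(b) gives (a), and Lemma 1(c) gives membership in $\forall\mathbb R$.

For (b) we reduce from positive 1-in-3-SAT, which is NP-complete (Schaefer, 1978). Use one variable for each Boolean variable, and an extra variable $z_1$. Impose $z_c=z_c^2$ on all of them, and impose $z_a+z_b+z_c=z_1$ for each clause $\{a,b,c\}$. A satisfying assignment gives a solution with $z_1=1$.

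Suppose the formula is unsatisfiable. By (4), each $x_c$ is within $2R$ of $\{0,1\}$. If $R<1/9$, rounding $x$ leaves an integer error of at most $9R<1$ in each clause equation. The rounded point is then an exact solution, so $x_1$ rounds to $0$ and $\max(x_1,y_1)\le3R$. If $R\ge1/9$, then trivially $\max(x_1,y_1)\le9R$. In both cases Lemma 2 gives

$$\operatorname{NashGap}(\pi)\le 36\,\Gamma S^2\epsilon_\mu/\gamma\le5HS^2\epsilon_\mu.\qquad∎$$

Evaluating a bound at zero error now yields the following.

**Corollary 2.** Unless $\mathrm P=\exists\mathbb R$, no valid tractable bound for state-only matching is consistent on all $\mu$-consistent benign instances.

Part (b) shows that the difficulty persists at inverse-polynomial errors.

*Remark.* With more actions, matching state transitions (Torabi et al., 2018) or whole state trajectories is just as hard. Merge the control states into one, with actions $0,\dots,d$. Write the two players' probabilities of action $c\ge1$ as $w_cx_c$ and $w_cy_c$. Each $f_k(x,y)$ is then the expectation of a function $\hat f_k(a,b)$. Move to $k^\pm$ with probability $\omega_k(1\pm\lambda_k\hat f_k(a,b))/2$, where now $\lambda_k=1/(12d^2)$ for $k\ge2$.

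The formulas for $\mu_\pi(k^\pm)$ and the Nash gap are unchanged. The system built for Lemma 1(b) has no nonnegative solution outside $[0,1]^d$, so the reduction in (a) still applies. Successive signals are i.i.d., so $\mu_\pi$ determines the law of the state trajectory.

### 5.3 Rates of consistent bounds

Suppose that consistency is known to hold. We now determine how slowly the best bound can vanish. Constants in asymptotic statements about $\epsilon\to0$ may depend on the instance.

**Theorem 3.**

(a) Every $\mu$-consistent instance satisfies $M_\mu(\epsilon)=O(\epsilon^\alpha)$ with $\alpha=2^{-O(nS\log(n+1))}$, whatever the number of actions.

(b) One may take $\alpha=1$ if, in each state, at most one player affects the transition.

(c) For every $d\ge2$, some benign $\mu$-consistent instance with $5d$ states satisfies $M_\mu(\epsilon)\ge\Gamma\epsilon^{2^{-d}}$ for all $\epsilon\le1$.

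(d) For every rational $p/q\in(0,1]$, some benign instance with $O(\log 2q)$ states satisfies $M_\mu(\epsilon)=\Theta(\epsilon^{p/q})$.

*Proof.* Parts (a) and (b) are proved in Appendix B.2.

For (c), use the equations $z_{c+1}=z_c^2$ for $c<d$, together with $z_d^2=0$. Their only solution is $0$, so the instance is consistent. The choice $x_c=y_c=t^{2^{c-1}}$ has $R=t^{2^d}$ and Nash gap $\Gamma t$. Take $t=\epsilon^{2^{-d}}$.

For (d), start from a variable $t$ and compute $t^p$ and $t^q$ with $O(\log 2q)$ multiplications. Make each product separable by the identity

$$z_az_b=2v^2-\tfrac12(z_a^2+z_b^2),\qquad v=\tfrac12(z_a+z_b).\tag{6}$$

All intended values lie in $[0,1]$. Let $z_1$ be the variable for $t^p$, and add an equation setting the variable for $t^q$ to zero. The intended values give $R\le t^q$ and Nash gap $\Gamma t^p$, which proves the lower bound.

Conversely, take any $(x,y)$, and let $t$ be the value that $x$ gives to the starting variable. Every other variable is defined by one equation in earlier variables. By (4) and induction, each is within $O(R)$ of its intended value. Hence $t^q=O(R)$, and $\max(x_1,y_1)\le t^p+O(R)=O(R^{p/q})$. ∎

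By (a) and (c), the worst exponent for two players is $2^{-\Theta(S)}$. In (c), an error of $2^{-2^{S/5}}$ still permits a Nash gap of $\Gamma/2$. By (b), sublinear rates require simultaneous control of the transitions.

## 6 On the exact complexity of tight bounds

We return to state-action matching. Theorem 1 approximates the tight upper bound, and we first show that exact evaluation is much harder.

**Theorem 4.** Deciding whether $M_\rho(\epsilon)\ge\tau$ is $\exists\mathbb R$-complete, already for two players with at most three actions each.

The proof changes the rewards of $G_F$ and is given in Appendix A.2.

For the tight lower bound, a single state suffices. A one-state game is a bimatrix game, and mixed strategies $x,y$ give $\rho_\pi=xy^\top$. Thus $m_\rho(G,\epsilon)=0$ exactly when two equilibria have outcome distributions at $\ell_1$ distance $\epsilon$.

**Theorem 5.** Deciding whether $m_\rho(G,\epsilon)=0$ is $\exists\mathbb R$-complete, both for bimatrix games and for Markov Games.

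The equilibria of a bimatrix game form a finite union of rational polytopes, so all the nonlinearity must come from the distance. Indeed, with $\epsilon_{\rm BC}$ as the distance the bimatrix problem is in NP: guess the supports, the signs and the player attaining the maximum, then solve a linear program.

The distance $\epsilon_\rho$ sums over *all* pairs of actions. The next lemma makes the unwanted pairs add up to a constant. For $u,v\in[1,6]^L$, define vectors $\xi(u)$ and $\zeta(v)$ by

$$\xi_{5l}=u_l,\quad \xi_{5l\pm1}=4-\frac{u_l}2,\qquad\quad \zeta_{5l}=v_l,\quad \zeta_{5l\pm2}=4-\frac{v_l}2\qquad(1\le l\le L).$$

Call their index sets $I$ and $J$. Define $\xi^0_i=6^{1-i}$ for $i\in I$ and $\zeta^0_j=6^j$ for $j\in J$.

**Lemma 3.** With $C=\sum_{i\in I,j\in J}\operatorname{sgn}(j-i)\,6^{1+j-i}$,

$$\big\|\xi(u)\zeta(v)^\top-\xi^0\zeta^{0\top}\big\|_1=C+\sum_{l=1}^L|u_lv_l-6|.$$

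*Proof.* Every product $\xi_i\zeta_j$ lies in $[1,36]$. The reference entry $6^{1+j-i}$ is at most $1$ if $i>j$, and at least $36$ if $i<j$. The case $i=j$ occurs only at the indices $5l$. The norm is therefore

$$C+\sum_l|u_lv_l-6|+\sum_{i,j}\operatorname{sgn}(i-j)\,\xi_i\zeta_j .$$

Both vectors have mass $8$ on each block $\{5l-2,\dots,5l+2\}$. Distinct blocks $l,l'$ contribute $64\operatorname{sgn}(l-l')$ to the last sum, and these terms cancel in pairs. Within a block, reflection about $5l$ preserves both vectors and reverses the sign. So the last sum is zero. ∎

*Proof outline of Theorem 5.* We rewrite a separable system as $u_lv_l=6$ for all $l$, with separate linear constraints on $u$ and on $v$. We then build a game whose equilibria are a reference profile, a family parametrized by $(u,v)$, and one fallback profile. By Lemma 3, a prescribed distance occurs exactly when the system is solvable. See Appendix A.3. ∎

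Since the question is whether $m_\rho$ vanishes, approximating it within any multiplicative factor is also $\exists\mathbb R$-hard. The reduction supplies the reference equilibrium explicitly, so the problem stays hard when the expert is given.

## 7 Conclusion

We asked whether consistent exploitability bounds can always be made tractable. When actions are matched, they can, and the rate is at least linear. When only states are matched, recognizing consistency is as hard as refuting systems of real polynomial equations, and the rate can have an exponentially small exponent. Dominance and coverage prevent neither effect. We also located both tight state-action bounds exactly, at $\exists\mathbb R$.

These are worst-case results, and we do not claim that the factor $D$ in Theorem 1 is optimal. A natural next step is to study state-only matching under random perturbations of the transitions.

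## References

- M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *J. ACM*, 2022.
- S. Basu, A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. *Forum Math. Sigma*, 2024.
- A. Bergerault, V. Cevher, N. Mehr. Matching multiple experts: On the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.
- J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 1988.
- V. Conitzer, T. Sandholm. New complexity results about Nash equilibria. *Games Econ. Behav.*, 2008.
- A. Deligkas, J. Fearnley, R. Savani. Inapproximability results for constrained approximate Nash equilibria. *Inf. Comput.*, 2018.
- T. Freihaut, L. Viano, V. Cevher, M. Geist, G. Ramponi. Learning equilibria from data: Provably efficient multi-agent imitation learning. arXiv:2505.17610, 2025a.
- T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025b.
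- J. Garg, R. Mehta, V. Vazirani, S. Yazdanbod. $\exists\mathbb R$-completeness for decision versions of multi-player (symmetric) Nash equilibria. *ACM Trans. Econ. Comput.*, 2018.
- I. Gilboa, E. Zemel. Nash and correlated equilibria: Some complexity considerations. *Games Econ. Behav.*, 1989.
- R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artif. Intell.*, 2000.
- K. A. Hansen, S. C. Sølvsten. Existential theory of the reals completeness of stationary Nash equilibria in perfect information stochastic games. arXiv:2006.08314, 2020.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.*, 2021.
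- J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 1999.
- M. Schaefer, D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.*, 2017.
- T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- J. Tang, G. Swamy, F. Fang, Z. S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. *NeurIPS*, 2024.
- F. Torabi, G. Warnell, P. Stone. Generative adversarial imitation from observation. arXiv:1807.06158, 2018.
- L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810, 2026.
- R. Wu, Y. Chen, G. Swamy, K. Brantley, W. Sun. Diffusing states and matching scores: A new framework for imitation learning. *ICLR*, 2025.

## A Proofs of hardness results

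### A.1 Proof of Lemma 1

**(a)** Abrahamsen et al. (2022) prove that it is $\exists\mathbb R$-complete to decide whether equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a common solution with all variables in $[1/2,2]$. Substitute $X=1/2+3z/2$. Remove mixed products using (6), and rescale each equation.

**(b)** Start from a system $F(z)=\kappa$ as in (a). Add an unconstrained variable, and call it $z_1$. Add a variable $t$ with $t=t^2$, and replace $\kappa$ by $t\kappa$. For every variable $z_c$ other than $t$, add a slack variable $\bar z_c$ with $z_c+\bar z_c=t$.

If $t=0$, all variables vanish. If $t=1$, we recover the original system with $z_1\in[0,1]$ free.

**(c)** Introduce variables for the policies and their occupancies, linked by (1). Absolute values are existentially definable. A lower bound on the Nash gap is witnessed by a deviation and its occupancy. An upper bound $\tau$ is witnessed by vectors $W_i$ satisfying $\langle\nu_0,W_i\rangle\le V_i^\pi+\tau$ and

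$$W_i(s)\ge\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}\Big[r_i(s,a)+\gamma\sum_{s'}P(s'|s,a)W_i(s')\Big]\qquad\text{for all }s,a_i .$$

Taking $\tau=0$ expresses that a policy is an equilibrium. All these formulas have polynomial size. ∎

### A.2 Proof of Theorem 4

Take $F$ from Lemma 1(b), and keep the dynamics and expert of $G_F$. Give player 1 a third action, called $2$, with the same transitions as action $0$.

Let $T$ be the set of state-action pairs with a control state and joint action $(0,1)$, $(1,0)$ or $(1,1)$. Let $T'$ be the set with a control state and player 1 using action $2$. Put $r_1=-\mathbf 1_T$ and $r_2=0$. The expert is still an equilibrium. Action $2$ guarantees player 1 the maximal value $0$, so $\operatorname{NashGap}(\pi)=H\rho_\pi(T)$.

The occupancy of the control states does not depend on $\pi$. Hence

$$\epsilon_\rho\ge2\rho_\pi(T)+2\rho_\pi(T')+\epsilon_\mu,$$

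with equality if $\pi$ follows the expert in the signal states. It follows that $M_\rho(\epsilon)\ge H\epsilon/2$ exactly when some policy has $\rho_\pi(T)=\epsilon/2$ and $\rho_\pi(T')=\epsilon_\mu=0$.

Take $\epsilon=1/(1+\gamma)$. By (4) and (5), the condition becomes

$$F(z)=0\qquad\text{and}\qquad\sum_cw_c(2z_c-z_c^2)=\tfrac12 .$$

This is impossible in the NO case. In the YES case, recall that $w_1=1/2$. Along the segment of solutions, the sum is at most $1/2$ at $z_1=0$ and at least $1/2$ at $z_1=1$, so it equals $1/2$ somewhere. Membership is Lemma 1(c). ∎

### A.3 Proof of Theorem 5

Membership is Lemma 1(c). For hardness, take a system $F(z)=\kappa$ from Lemma 1(a).

**Step 1: splitting the system between the players.** Let $L=3d$, and identify $[L]$ with $[d]\times[3]$. Let $\mathcal U$ be the set of $u\in[1,6]^L$ such that $u_{c,1}\le2$, $u_{c,2}=u_{c,1}+1$, and

$$\sum_c\Big(g_{kc}(u_{c,1}-1)+h_{kc}(u_{c,3}-3u_{c,1}+1)\Big)=\kappa_k\qquad\text{for all }k.$$

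Let $\mathcal V$ be the set of $v\in[1,6]^L$ with $v_{c,3}=v_{c,1}-v_{c,2}$ for all $c$. We claim that the system is solvable exactly when some $u\in\mathcal U$ and $v\in\mathcal V$ satisfy $u_lv_l=6$ for all $l$.

Given such a pair, put $z_c=u_{c,1}-1\in[0,1]$. The constraint on $v$ gives

$$\frac1{u_{c,3}}=\frac1{1+z_c}-\frac1{2+z_c}.$$

Thus $u_{c,3}=(1+z_c)(2+z_c)$ and $u_{c,3}-3u_{c,1}+1=z_c^2$, so $F(z)=\kappa$. Conversely, a solution $z$ defines $u\in\mathcal U$ by these formulas, and $v_l=6/u_l$ lies in $\mathcal V$.

**Step 2: passing to distributions.** The *regular* actions of the two players are $I\cup\{\sharp,\flat\}$ and $J\cup\{\sharp,\flat\}$. Define $\eta$ by $\eta\max(8L,\|\xi^0\|_1,\|\zeta^0\|_1)=1/8$.

- The distributions $x(u)$ and $y(v)$ equal $\eta\xi(u)$ on $I$ and $\eta\zeta(v)$ on $J$, with the remaining mass on $\sharp$.
- The distributions $x^0$ and $y^0$ equal $\eta\xi^0$ on $I$ and $\eta\zeta^0$ on $J$, with the remaining mass on $\flat$.

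Outside $I\times J$, the products $x(u)y(v)^\top$ and $x^0y^{0\top}$ have disjoint supports. Lemma 3 therefore gives

$$\big\|x(u)y(v)^\top-x^0y^{0\top}\big\|_1=\epsilon^*+\eta^2\sum_l|u_lv_l-6|,\tag{7}$$

where

$$\epsilon^*=2-\eta^2\big(64L^2+\|\xi^0\|_1\|\zeta^0\|_1-C\big).$$

Since $|C|\le\|\xi^0\|_1\|\zeta^0\|_1$, we have $2-3/64\le\epsilon^*<2$.

Let $X=x(\mathcal U)$ and $Y=y(\mathcal V)$. Since $u_l=x_{5l}/\eta$, the polytope $X$ has an explicit linear description. Replacing the constant $1$ by the total mass, write it as a list of homogeneous inequalities $\langle\theta,x\rangle\le0$ that includes nonnegativity. Within the simplex, $\hat X=\operatorname{conv}(X\cup\{x^0\})$ is then described by the homogeneous inequalities

$$\big\langle\theta,\;x-(x_\flat/x^0_\flat)\,x^0\big\rangle\le0 .$$

Define and describe $\hat Y$ in the same way. Scale all coefficients into $[-1,1]$.

**Step 3: the game.** Besides the regular actions, player 1 has a test action for each inequality of $\hat Y$, and a fallback action $\bot$. Let $\bar y$ be the restriction of player 2's strategy $y$ to regular actions. Player 1's payoffs are as follows.

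| Action of player 1 | Payoff against $y$ |
|---|---|
| $i\in I$ | $0$ |
| $\sharp$ | $-y_\flat$ |
| $\flat$ | $-y_\sharp$ |
| test for $\langle\theta,\cdot\rangle\le0$ | $\langle\theta,\bar y\rangle$ |
| $\bot$ | mass of $y$ on non-regular actions |

Player 2 is treated symmetrically, with tests for $\hat X$. All payoffs are linear in the opponent's strategy, so this is a bimatrix game. Its description has polynomial size.

Suppose that in some equilibrium a player, say player 2, uses a non-regular action. Then $\bot$ gives player 1 a positive payoff, so player 1 uses no regular action. Now $\bot$ gives player 2 payoff $1$ and every other action gives $0$. So player 2 plays $\bot$, and by the same argument so does player 1. The profile $(\bot,\bot)$ is indeed an equilibrium.

Now suppose that both players use only regular actions. These pay at most $0$, and $\bot$ pays $0$. So $(x,y)$ is an equilibrium exactly when no test pays more than $0$ and every action in use pays $0$. Equivalently,

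$$x\in\hat X,\qquad y\in\hat Y,\qquad x_\flat y_\sharp=x_\sharp y_\flat=0 .$$

Let $\lambda$ and $\lambda'$ be the weights of $x^0$ in $x$ and of $y^0$ in $y$. The last condition says $\lambda(1-\lambda')=(1-\lambda)\lambda'=0$, that is, $\lambda=\lambda'\in\{0,1\}$. The equilibrium set is therefore

$$\{(\bot,\bot)\}\ \cup\ \{(x^0,y^0)\}\ \cup\ (X\times Y).$$

**Step 4: distances.** The profile $(\bot,\bot)$ is at distance $2$ from every other equilibrium. The sets $X$ and $Y$ have $\ell_1$ diameter at most $1/4$, so two profiles in $X\times Y$ are at distance at most $1/2$.

The distance $\epsilon^*$ can thus occur only between $(x^0,y^0)$ and a profile in $X\times Y$. By (7) and Step 1, it occurs exactly when the system is solvable. ∎

## B Proofs of upper bounds

### B.1 Proof of Theorem 1

Set $\ell_j(a|s)=\big(\pi^E_j(a|s)-\epsilon/(2\mu^E(s))\big)_+$ if $\mu^E(s)>0$, and $\ell_j(a|s)=0$ otherwise. Let $\mathcal B=\{\pi\in\Pi:\pi_j\ge\ell_j\text{ for all }j\}$. We have

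$$\epsilon_{\rm BC}(\pi)=2\max_j\sum_{s,a}\mu^E(s)\big(\pi_j^E(a|s)-\pi_j(a|s)\big)_+,$$

and each sum has at most $D$ nonzero terms. Hence

$$\{\pi:\epsilon_{\rm BC}(\pi)\le\epsilon\}\ \subseteq\ \mathcal B\ \subseteq\ \{\pi:\epsilon_{\rm BC}(\pi)\le D\epsilon\}.$$

Define

$$U=\max_{i,\ \pi_i',\ \pi\in\mathcal B}\big(V_i^{\pi'_i,\pi_{-i}}-V_i^{\pi^E}\big),\qquad B(\epsilon)=U+nH^2\epsilon .$$

The first inclusion and (2) give $M_{\rm BC}(\epsilon)\le B(\epsilon)$. For a policy $\pi$ attaining $U$, the second inclusion and (2) give

$$M_{\rm BC}(D\epsilon)\ge\operatorname{NashGap}(\pi)\ge U-nH^2D\epsilon .$$

As $D\ge1$, this proves the upper bound on $B$.

It remains to compute $U$. For each $i$, form an MDP with states $\mathcal S$, actions $\mathcal A$ and reward $r_i$. When $c\in\mathcal A$ is chosen in state $s$, player $i$ plays $c_i$. Each other player $j$ independently plays from

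$$\ell_j(\cdot|s)+\big(1-\|\ell_j(\cdot|s)\|_1\big)\mathbf 1_{c_j}.$$

Every admissible profile $(\pi_i',\pi_{-i})$ is realized by a randomized policy of this MDP. Conversely, every deterministic stationary policy of the MDP gives an admissible profile. An MDP has an optimal policy of the latter kind, so the two maxima agree. Linear programming computes them in polynomial time. ∎

### B.2 Proof of Theorem 3(a) and (b)

**(a)** We use the following theorem of Basu & Mohammad-Nezhad (2024). Let $Z\subset\mathbb R^k$ be compact, and let $\phi,\psi:Z\to\mathbb R$ be continuous with $\phi^{-1}(0)\subseteq\psi^{-1}(0)$. Suppose that $Z$ and the two graphs are defined by quantifier-free formulas in polynomials of degree at most $e$, where $e\ge2$. Then $|\psi|^N\le c|\phi|$ on $Z$, for some constant $c$ and some $N\le(8e)^{2(k+7)}$.

We first remove the dependence on the number of actions. Given $\pi$, choose a player $i$ and a deterministic deviation $\pi_i'$ attaining its Nash gap. Let $\mu$ and $\mu'$ be the occupancies of $\pi$ and $(\pi_i',\pi_{-i})$. The gap equals

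$$\Delta(\pi,\mu,\mu')=H\sum_s\big[\mu'(s)\,r_i(s,\pi_i',\pi_{-i})-\mu(s)\,r_i(s,\pi)\big],$$

where rewards are averaged over the indicated policies.

Fix $\mu$, $\mu'$, the value of $\Delta$, and every policy except $\pi_j$. Normalization, the two copies of (1) and the value of $\Delta$ impose at most $3S+1$ linear equations on $\pi_j\ge0$. A basic solution has at most $3S+1$ positive entries. Making this replacement for each player in turn preserves both $\epsilon_\mu$ and $\Delta$.

Now fix $i$, $\pi_i'$ and supports of this size. The triples $(\pi,\mu,\mu')$ that respect these supports and satisfy both copies of (1) form a compact set in dimension $k\le n(3S+1)+2S$. It is defined in degree $n+1$.

Take $\phi=\|\mu-\mu^E\|_2^2$ and $\psi=\max(\Delta,0)$. Consistency gives $\phi^{-1}(0)\subseteq\psi^{-1}(0)$, so $\psi^N\le c\,\epsilon_\mu^2$. There are finitely many choices of $i$, $\pi_i'$ and supports. The claim follows with

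$$\alpha=(8n+8)^{-2(n(3S+1)+2S+7)}.$$

**(b)** Let $j(s)$ be the player who controls the transition at $s$. Given $\pi$, put $\sigma(s,a)=\mu_\pi(s)\pi_{j(s)}(a|s)$. Equation (1) is linear in $\sigma$. Adding $\sigma\ge0$ and $\sum_a\sigma(s,a)=\mu^E(s)$ defines a polytope, which contains the vector associated with the expert.

Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Our $\sigma$ violates them by at most $\epsilon_\mu$, so the polytope contains some $\tilde\sigma$ with $\|\sigma-\tilde\sigma\|_1=O(\epsilon_\mu)$.

Define $\tilde\pi_{j(s)}(\cdot|s)=\tilde\sigma(s,\cdot)/\mu^E(s)$ on visited states, and let $\tilde\pi$ agree with $\pi$ otherwise. Then $\mu^E$ solves (1) for $\tilde\pi$, so $\operatorname{NashGap}(\tilde\pi)=0$ by consistency. Moreover,

$$\mu^E(s)\,\|\pi_{j(s)}(\cdot|s)-\tilde\pi_{j(s)}(\cdot|s)\|_1\le\epsilon_\mu+\|\sigma-\tilde\sigma\|_1 .$$

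Inequality (3) now gives $\operatorname{NashGap}(\pi)=O(\epsilon_\mu)$. ∎
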